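# Tight Stationarity Rates for Guided Diffusion with Exact Scores in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a guided diffusion method can reach a stationary point of the negative log-posterior $F$. Zhang et al. state an $o(1/T)$ rate for their ADMM-based method, by an analysis that draws no benefit from the many noise levels of a diffusion model. We determine what these noise levels can add in high dimension. Let $F$ be $L$-smooth on $\mathbb R^d$ with initial gap at most $\Delta$, and let the posterior have second moment at most $\kappa d/L$. Suppose that $\kappa\ge C$ and $C\log\kappa\le T\le d/(C\log d)$ for an absolute constant $C$. Then the optimal worst-case expected squared gradient norm after $T$ exact posterior score queries, at any noise levels including zero, is

$$\Theta\Big(\frac LT\,\min\big\{\Delta,\ d\log\min\{\kappa,T\}\big\}\Big).$$

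The upper bound uses $O(\log\kappa)$ denoising steps followed by gradient descent. The lower bound, including its logarithm, holds for every randomized algorithm, even if each query is replaced by polynomially many exact linear measurements of the density (with $C$ depending on the polynomial). With values and gradients of $F$ alone, the logarithm is replaced by $\kappa$.

## 1. Introduction

Training-free guidance combines a diffusion prior $p\propto e^{-f}$ with a differentiable loss $g$. Zhang, Liu, Li, Li, Clark and Si [1] treat this task as the minimization of $F=f+g$. Their method, ADMMDiff, assigns the two terms to separate variables and replaces the proximal step for $f$ by a reverse diffusion step. Under smoothness and summable-error assumptions, their Theorem 2 states that the smallest squared difference of consecutive iterates over $T$ iterations is $o(1/T)$.

This is the rate of gradient descent, whose worst-case guarantee is $\|\nabla F\|^2=O(L\Delta/T)$ when $F(0)-\inf F\le\Delta$. That guarantee is optimal for algorithms that see $F$ only near their query points [2, 3]. A diffusion model supplies much more. Its score at a positive noise level involves an integral over the whole space, so one exact query can react to a distant well. Lower bounds for local queries therefore do not say how far the rate in [1] can be improved by a better schedule, a better splitting, or a perfect estimate of the guided score.

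We answer this question when $T$ is at most of order $d/\log d$. Let the posterior have second moment at most $\kappa d/L$. The gap $\Delta$ can then be of order $\kappa d$, as it is for a shifted Gaussian. We first show that the noise levels do help. After $O(\log\kappa)$ exact denoising steps for the posterior, gradient descent performs as if the gap were $O(d\log\min\{\kappa,T\})$. This needs no log-concavity, and for a bounded loss a version holds with the unconditional denoiser alone.

Our main result is a matching lower bound. It allows the algorithm to read arbitrary linear functionals of the density with infinite precision, which covers exact unconditional and conditional scores at all noise levels. For $\Delta\le d$, the optimal rate is the classical $L\Delta/T$. The new behavior appears for $\Delta\gg d$, where the rate saturates. In particular, if $T\le\kappa\le e^{T/C}$ and the gap is unrestricted, the optimal rate in our range of $T$ is $\Theta(Ld\log T/T)$. The logarithm comes from a posterior with about $\log T$ nested length scales, each of which hides a descent of depth proportional to $d$.

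## 2. Preliminary

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. A function is $L$-smooth if its gradient is $L$-Lipschitz.

### 2.1 Diffusion Model

For a density $p$ and a noise level $\sigma>0$, the exact denoiser is

$$D_\sigma(x)=\frac{\int z\,p(z)\,e^{-\|z-x\|^2/2\sigma^2}\,dz}{\int p(z)\,e^{-\|z-x\|^2/2\sigma^2}\,dz}.$$

By Tweedie's formula, the score of $p*\mathcal N(0,\sigma^2I)$ is $(D_\sigma(x)-x)/\sigma^2$. The variance-preserving scores used in [1] are rescalings of these. The *unconditional* denoiser is that of the prior. The *conditional* denoiser is that of the posterior, which is proportional to $e^{-F}$.

For $L>0$ and $\Delta\in(0,\infty]$, let $\mathcal F_d(L,\Delta,\kappa)$ consist of the $L$-smooth functions $F$ on $\mathbb R^d$ for which $e^{-F}$ is integrable and

$$F(0)-\inf F\le\Delta,\qquad \frac{\int\|x\|^2e^{-F}}{\int e^{-F}}\le\frac{\kappa d}{L}.$$

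### 2.2 Measurements and Stationarity

Let $\mathcal V$ be the space of $C^1$ functions $q$ with $\int(1+\|x\|^2)|q|<\infty$. A *measurement* is any linear functional $\Lambda$ on $\mathcal V$, and its answer is the real number $\Lambda(e^{-F})$.

A *$(T,n)$-algorithm* runs for $T$ rounds. In each round it chooses a batch of measurements from its random seed and the earlier answers. It makes at most $n$ measurements in total, whatever the answers, and then outputs a point $x_{\rm out}$. We require only that $x_{\rm out}$, and $\Lambda(q)$ for each fixed $q$, be Borel functions of the seed and the earlier answers.

A conditional denoiser value costs $d+1$ measurements, and so does the pair $(F(x),\nabla F(x))$. If $g$ is known, bounded and $C^1$, the same holds for the unconditional denoiser, because $e^{-f}=e^ge^{-F}$. Thus ADMMDiff with exact scores is such an algorithm, with one round for each sequential score evaluation.

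We measure the error by $\|\nabla F(x_{\rm out})\|^2$. Differences of consecutive iterates cannot serve to compare general algorithms, since an algorithm can simply stop moving. In ADMM they act as a certificate for the gradient. Indeed, for exact ADMM with penalty $\rho$ and $L$-smooth $f,g$, the optimality conditions give $\|\nabla F(z^+)\|\le(\rho+L^2/\rho)\|z^+-z\|$ after the first iteration.

## 3. Hard Posteriors by Nested Chains

A well of depth $h$ multiplies the density by $e^h$. To be invisible to integrals, it must occupy a correspondingly small volume. One length scale leaves room for a depth of order $d$. We therefore use $J$ scales, and we force the algorithm to traverse a new chain at each of them.

Fix integers $m\ge3$, $J\ge1$, $N\ge625^J$ and $d\ge9Nm$, and put $M=2^m$. Write $x=(w,y)$, where $w=(w_1,\dots,w_{2N})$, $w_k\in\mathbb R^{4m}$ and $y\in\mathbb R^{d-8Nm}$.

**Labels.** Each word $a\in[M]^N$ receives labels $\ell_1(a),\dots,\ell_{2N}(a)\in\mathbb R^{4m}$ and an offset $\zeta(a)\in\mathbb R^{d-8Nm}$. Appendix A.2 constructs them with the following properties.

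- **(C1)** Labels have norm at most $8$, and two labels are either equal or at distance at least $4$. The label $\ell_k(a)$ depends only on the first $\min\{k,N\}$ letters of $a$.
- **(C2)** If $a$ and $a'$ first differ at position $i$, and $i\le k\le2N$, then $\ell_l(a)\ne\ell_l(a')$ for at least half of the indices $l\in\{i,\dots,k\}$.
- **(C3)** Offsets have norm at most $20$, and offsets of distinct words are at distance at least $10$.

**Profiles.** Let $\phi(r)=(1+r^2)^{-1/2}$. Fix a smooth nonincreasing $\psi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and put $S(r)=\psi(r/2)$. Fix a smooth nonincreasing $\Omega$ that is constant on $[0,1]$, vanishes on $[5,\infty)$, and satisfies $-\Omega'\ge1+5|S'|$ on $[2,4]$. Integration gives $\Omega\ge5S$.

**One chain.** For a word $a$, put $\phi_k=\phi(\|w_k-\ell_k(a)\|)$, $\psi_k=\psi(\|w_k-\ell_k(a)\|)$ and $\psi_0=1$. Define $R_0^a=0$ and

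$$h_k=1+\phi_k-8(1-\psi_{k-1}),\qquad R_k^a(w)=\max_{1\ge\mu_1\ge\dots\ge\mu_k\ge0}\ \sum_{l=1}^k\Big(\mu_lh_l-\frac{\mu_l^2}2\Big).$$

The following gate detects that the chain has been completed:

$$\chi^a(w)=\psi\Big(\frac8N\sum_{k=1}^{2N}(1-\psi_k)\Big).$$

**Nested balls.** Given words $a^1,\dots,a^J$, put

$$r_j=25^{J-j}\sqrt N,\qquad y_0=0,\qquad y_j=y_{j-1}+r_j\zeta(a^j),\qquad \tau_j=\|y-y_j\|/r_j .$$

For $j\ge1$, let $B_j=\{x:\tau_j<5\}$ and $S_j=S(\tau_j)$, and let $S_0=1$. By (C3), $B_j\subset\{\tau_{j-1}<1\}$, and the sets $B_j$ of distinct tuples $(a^1,\dots,a^j)$ are disjoint. Define

$$P_j=R^{a^j}_{2N}(w)+N\chi^{a^j}(w)\,\phi(\tau_j),\qquad \Psi_j=(S_{j-1}-S_j)P_j+N\Omega(\tau_j).$$

The hard potential is $Q-\sum_j\Psi_j$, where

$$Q(x)=\frac\gamma2\|w\|^2+\frac12\big(\|y\|-r_0\big)_+^2,\qquad\gamma=10^{-3}.$$

Completing chain $j$ switches on a force that pulls $y$ toward $y_j$. Near $y_j$, chain $j$ is replaced by chain $j+1$ in the same coordinates $w$. The well $N\Omega(\tau_j)$ pays for this reset.

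**The tree.** Arrange the choices of words in a tree of height $H=3NJ$, with $J$ phases of $3N$ levels each. The first $N$ levels of phase $j$ are $M$-ary and choose the letters of $a^j$. The other $2N$ levels do not branch. Write $|v|$ for the depth of a node and $v^-$ for its parent.

Put $U_{\rm root}=0$. If $|v|=3N(j-1)+k$ with $1\le k\le3N$, put

$$U_v=\sum_{i<j}\Psi_i+\begin{cases}S_{j-1}R^{a^j}_k,&k\le2N,\\[2pt] S_{j-1}R^{a^j}_{2N}+\dfrac{k-2N}{N}\big(\Psi_j-S_{j-1}R^{a^j}_{2N}\big),&k>2N.\end{cases}$$

By (C1), this function depends only on $v$. At a leaf $u$ we have $U_u=\sum_j\Psi_j$, and we write $B(u)$ for the corresponding set $B_J$.

**Proposition 1.** *There are absolute constants $c_0,C_0>0$ such that the following hold.*

1. *Every $U_v$ is $C_0$-smooth, with $\|\nabla U_v\|\le C_0\sqrt N$. If $v$ is not the root, then $0\le U_v-U_{v^-}\le C_0$.*
2. *For every $x$ and every positive depth, at most $M$ nodes $v$ of that depth satisfy $U_v(x)\ne U_{v^-}(x)$.*
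3. *For every leaf $u$ and every $x\notin B(u)$, we have $\|\nabla(Q-U_u)(x)\|\ge c_0$.*

*Remarks.* The use of a chain whose forces all have one sign comes from Carmon et al. [2]. Property (C2) is Schulman's tree-code property [4]. Together with the maximum over monotone sequences, it lets an active link identify the whole path before it, without loss of smoothness. This gives part 2, which will allow us to perturb all possible links at once.

## 4. Algorithm and Theoretical Analysis

Algorithm 1 alternates noising and denoising, halves the variance each time, and then runs gradient descent.

> **Algorithm 1: Annealed start and gradient descent**
>
> **Input:** denoiser $D_\sigma$, gradient $\nabla F$, parameters $L,\kappa,T$.
>
> 1. Set $K=\lceil\log_2(2\kappa)\rceil$ and $\hat x_{-1}=0$.
> 2. For $k=0,\dots,K$: set $\sigma_k^2=2^{K-k}/(2L)$, draw $\epsilon_k\sim\mathcal N(0,I)$, and compute $x_k=\hat x_{k-1}+\sigma_k\epsilon_k$ and $\hat x_k=D_{\sigma_k}(x_k)$.
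> 3. Set $z_0=\hat x_K$. For $t=0,\dots,T-1$, compute $z_{t+1}=z_t-\nabla F(z_t)/L$.
> 4. Output the point among $z_0,\dots,z_{T-1}$ with the smallest gradient norm.

**What the noise levels provide.** The following bound does not involve the initial gap.

**Theorem 1.** *Let $F=f+g$, where $f$ and $F$ are $L$-smooth and $0\le g\le G$. Let $p\propto e^{-f}$ have second moment at most $\kappa d/L$, and let $\kappa,T\ge2$. Then Algorithm 1, run with the exact denoiser of $p$, satisfies*

$$\mathbb E\|\nabla F(x_{\rm out})\|^2\le\frac{CL}T\big(d\log\min\{\kappa,T\}+G\big).$$

*Remarks.* As stated, the theorem uses only the unconditional denoiser. With the conditional denoiser, take $f=F$ and $G=0$. There is no restriction on the dimension. We do not claim that $\hat x_K$ is an approximate sample. The proof, in Appendix A.1, controls a free energy instead.

**Lower bound.** Our main theorem shows that the logarithm cannot be removed.

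**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $L>0$, $\Delta\in(0,\infty]$, $\kappa\ge C$, $T\ge2$, $n\ge d$ and $d\ge CT\log n$. For every $(T,n)$-algorithm there is an $F\in\mathcal F_d(L,\Delta,\kappa)$ such that, with probability at least $1/2$,*

$$\|\nabla F(x_{\rm out})\|^2\ge\frac{cL}T\min\big\{\Delta,\ d\log\min\{\kappa,T\}\big\}.$$

*Remarks.* The budget $n$ may be as large as $e^{d/(CT)}$. The difficulty does not come from the guidance. Given any bounded $L$-smooth loss $g$ known to the algorithm, including $g=0$, the hard posterior arises from the prior $p\propto e^{-(F-g)}$, whose potential is $2L$-smooth. The theorem concerns the worst case at a given $T$, so it is compatible with a little-$o$ rate on a fixed instance as $T\to\infty$. The proof is in Appendix A.3.

**Corollary 1.** *If $\kappa\ge C$, $T\ge C\log\kappa$, $n\ge(d+1)T$ and $d\ge CT\log n$, then*

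$$\inf_{(T,n)\text{-algorithms}}\ \sup_{F\in\mathcal F_d(L,\Delta,\kappa)}\mathbb E\|\nabla F(x_{\rm out})\|^2=\Theta\Big(\frac LT\min\big\{\Delta,\ d\log\min\{\kappa,T\}\big\}\Big).$$

*The rate is attained with one conditional denoiser call or one gradient call per round.*

*Proof.* Run Algorithm 1 with $f=F$ and $\lfloor T/3\rfloor$ gradient steps. Also run $\lfloor T/3\rfloor$ gradient steps from the origin, which gives error $O(L\Delta/T)$, and return the better point. This takes at most $T$ rounds. Theorem 2 gives the lower bound. ∎

**Comparison with local queries.** The gain in Theorem 1 requires information beyond values and gradients.

**Proposition 2.** *Under the hypotheses of Theorem 2, suppose that the algorithm only queries $(F,\nabla F)$, at no more than $n$ points in $T$ rounds. Then the conclusion holds with the bound $cL\min\{\Delta,\kappa d\}/T$.*

*Remarks.* This is a version of the bounds in [2, 3] with the second moment controlled. We include it to compare the two kinds of access on one class. For $\Delta\ge\kappa d$, exact scores reduce the factor $\kappa$ to $\log\min\{\kappa,T\}$, and no further.

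## 5. Related Works

### 5.1 Guided Diffusion and Score Queries

The optimization view of guidance that we study is that of [1]. Pesme et al. [5] prove rates for computing the proximal operator of a log-concave prior from exact denoisers. Alternating denoising with fresh noise is an established device, used for example in multistep consistency sampling [6]. The decrease of free energy under denoising is the classical ascent property of mean shift [7]. Our contribution on this side is the bound in Theorem 1.

Xun and Price [8], Kou and Wang [9], and Wang and Zhang [10] prove lower bounds for sampling from score queries. Their algorithms must tolerate score errors, and the hard instances use this allowance to conceal part of the distribution. In Theorem 2 the algorithm knows that all answers are exact. Our task is stationarity, so we do not settle the question about sampling with exact scores raised in [10].

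### 5.2 Lower Bounds for Stationary Points

Carmon et al. [2] prove the optimality of $L\Delta/T$ for local oracles, and Zhou et al. [3] extend it to parallel queries. Recent work obtains this rate for value and gradient queries in every dimension $d\ge7$ [11]. Hinder and Jiang [12] show that the corresponding little-$o$ rate is sharp in Hilbert space. These results do not apply to scores at positive noise levels, and Theorem 1 shows that the bound $L\Delta/T$ is false for such scores when $\Delta\gg d\log T$ and $T\ge C\log\kappa$.

Masking a signal from adaptive linear measurements by Gaussian noise is standard in adaptive sensing [13, 14]. Zhou and Suzuki [15] use adaptive measurements of Gaussian coefficients in lower bounds for first-order sampling. In our argument the noise amplitude must depend on the hidden path, because the hidden descent raises the density by a factor of up to $e^{\Theta(d\log T)}$.

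## 6. Conclusion and Future Work

We determined the optimal worst-case stationarity rate with exact scores, up to absolute constants, for $\kappa\ge C$ and $C\log\kappa\le T\le d/(C\log d)$. In this range the noise levels cap the effective initial gap at $d\log\min\{\kappa,T\}$, and no change of splitting, schedule or guided score estimate does better. We did not optimize the constants, so the lower bound is not a numerical statement about particular image sizes. It remains open whether the rate persists for $T\gg d$, and how much score error Theorem 1 can tolerate.

## References

1. Y. Zhang, Z. Liu, Z. Li, Z. Li, J. J. Clark, X. Si. Decoupling training-free guided diffusion by ADMM. arXiv:2411.12773, 2024.
2. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
3. H. Zhou, A. Han, A. Takeda, M. Sugiyama. The adaptive complexity of finding a stationary point. arXiv:2505.09045, 2025.
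4. L. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 1996.
5. S. Pesme, G. Meanti, M. Arbel, J. Mairal. MAP estimation with denoisers: convergence rates and guarantees. arXiv:2507.15397, 2025.
6. Y. Song, P. Dhariwal, M. Chen, I. Sutskever. Consistency models. *ICML*, 2023.
7. D. Comaniciu, P. Meer. Mean shift: a robust approach toward feature space analysis. *IEEE TPAMI*, 2002.
8. Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
9. Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
10. S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
11. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.
12. O. Hinder, Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303, 2026.
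13. E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.
14. E. Price, D. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.
15. H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

## Appendix A. Theoretical Analysis

### A.1 Proof of Theorem 1

**Step 1: Free energy.** Add a constant to $f$ and $F$ so that $p=(L/2\pi)^{d/2}e^{-f}$. The Gibbs variational principle gives

$$W(x,\sigma):=-\log\int p(z)e^{-\|z-x\|^2/2\sigma^2}dz=\min_\nu\Big\{\mathrm{KL}(\nu\|p)+\frac{\mathbb E_\nu\|z-x\|^2}{2\sigma^2}\Big\}.\tag{A.1}$$

The minimizer is $\nu_{x,\sigma}\propto p(z)e^{-\|z-x\|^2/2\sigma^2}$. Its mean is $D_\sigma(x)$ and its covariance is $\sigma^2\nabla D_\sigma(x)$.

If $\nu$ has mean $\bar z$ and finite second moment, then

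$$\mathrm{KL}(\nu\|p)=\mathrm{KL}\big(\nu\,\|\,\mathcal N(\bar z,I/L)\big)+\mathbb E_\nu f-\tfrac L2\operatorname{tr}\operatorname{Cov}\nu .$$

Smoothness gives $|\mathbb E_\nu f-f(\bar z)|\le\frac L2\operatorname{tr}\operatorname{Cov}\nu$. Hence

$$f(\bar z)\le\mathrm{KL}(\nu\|p)+L\operatorname{tr}\operatorname{Cov}\nu.\tag{A.2}$$

For $\nu=\mathcal N(z,I/L)$, the same identity gives $\mathrm{KL}(\nu\|p)\le f(z)$. Thus, for every $z$,

$$f(z)\ge0,\qquad f(z)\ge W(x,\sigma)-\frac{\|z-x\|^2+d/L}{2\sigma^2}.\tag{A.3}$$

**Step 2: One annealing step.** Put $\nu_k=\nu_{x_k,\sigma_k}$ and

$$W_k=W(x_k,\sigma_k),\quad s_k=\frac{\hat x_k-x_k}{\sigma_k},\quad v_k=\frac{\operatorname{tr}\operatorname{Cov}\nu_k}{\sigma_k^2},\quad A_k=\mathbb E\|s_k\|^2 .$$

Then $W_k=\mathrm{KL}(\nu_k\|p)+\frac12(v_k+\|s_k\|^2)$.

Taking $\nu=p$ in (A.1) shows that $W$ grows at most quadratically in $x$. So $D_\sigma$ grows at most linearly and $\nabla D_\sigma$ at most quadratically, and all expectations below are finite. The same choice gives $\mathbb EW_0\le d$, because $\sigma_0^2\ge\kappa/L$.

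Gaussian integration by parts in $\epsilon_k$ gives

$$\mathbb Ev_k=\mathbb E\operatorname{div}D_{\sigma_k}(x_k)=\mathbb E\langle\epsilon_k,\epsilon_k+s_k\rangle\le\tfrac32d+\tfrac12A_k .$$

Now use $\nu_k$ in (A.1) at $(x_{k+1},\sigma_{k+1})$. Since $\sigma_{k+1}^2=\sigma_k^2/2$,

$$W_{k+1}\le\mathrm{KL}(\nu_k\|p)+v_k+\tfrac12\|\epsilon_{k+1}\|^2=W_k+\tfrac12\big(v_k-\|s_k\|^2+\|\epsilon_{k+1}\|^2\big).$$

Therefore $\mathbb EW_{k+1}\le\mathbb EW_k+\frac54d-\frac14A_k$. At the last level $\sigma_K^2=1/(2L)$, so (A.2) gives $f(\hat x_K)\le W_K-\frac12\|s_K\|^2$. For $0\le j\le K$ we obtain

$$\mathbb Ef(\hat x_K)\le\mathbb EW_j+\tfrac54d(K-j)-\tfrac14\sum_{k=j}^KA_k.\tag{A.4}$$

**Step 3: The bound in $\kappa$.** Let $\mathcal E=\frac1{2L}\sum_{t<T}\|\nabla F(z_t)\|^2$. The output has squared gradient norm at most $2L\mathcal E/T$. The descent lemma and Cauchy–Schwarz give

$$\mathcal E\le G+f(\hat x_K)-f(z_T),\qquad\|z_T-\hat x_K\|^2\le2T\mathcal E/L.\tag{A.5}$$

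Using $f\ge0$ and (A.4) with $j=0$,

$$\mathbb E\mathcal E\le G+d+\tfrac54dK-\tfrac14\sum_{k=0}^KA_k.\tag{A.6}$$

In particular, $\mathbb E\mathcal E\le G+Cd\log\kappa$.

**Step 4: The bound in $T$.** Let $j_*=K-\lceil\log_2(8T)\rceil$. For $0\le j\le j_*$ we have $\sigma_j^2\ge4T/L$. Apply (A.3) to $z_T$ at $(x_j,\sigma_j)$ and use (A.5):

$$\mathcal E\le G+f(\hat x_K)-W_j+\frac{\mathcal E}2+\frac{\|\hat x_K-x_j\|^2}{\sigma_j^2}+d .$$

We have $\hat x_K-x_j=\sum_{k\ge j}\sigma_ks_k+\sum_{k>j}\sigma_k\epsilon_k$. With $\beta=2^{-1/2}$, Cauchy–Schwarz gives

$$\mathbb E\|\hat x_K-x_j\|^2/\sigma_j^2\le7\sum_{k=j}^K\beta^{k-j}A_k+2d .$$

Together with (A.4), this yields

$$\tfrac12\mathbb E\mathcal E\le G+3d+\tfrac54d(K-j)+\sum_{k=j}^K\big(7\beta^{k-j}-\tfrac14\big)A_k.\tag{A.7}$$

Set $A_k=0$ for $k<0$. By (A.6), inequality (A.7) then holds for negative $j$ as well.

Average (A.7) over all integers $j\le j_*$ with weights $\omega_j=0.01\cdot0.99^{\,j_*-j}$. With $i=\min\{k,j_*\}$, the coefficient of $A_k$ is at most

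$$\omega_i\Big(\frac7{1-\beta}-25\Big)<0 .$$

The average of $K-j$ is $\lceil\log_2(8T)\rceil+99$. Hence $\mathbb E\mathcal E\le2G+Cd\log T$. ∎

### A.2 Proof of Proposition 1

**Step 1: The labels exist.** A maximal $r$-separated subset of a ball of radius $2r$ in $\mathbb R^k$ has at least $2^k$ points, by comparison of volumes. This gives (C3), since $d-8Nm\ge Nm$. It also lets us identify the field $\mathbb F$ of order $M^4$ with a $4$-separated subset of the ball of radius $8$ in $\mathbb R^{4m}$.

We use the usual random convolutional code. Identify $[M]$ with an additive subgroup of $\mathbb F$ and pad words with $N$ zeros. Put $\ell_k(a)=\sum_{i\le k}\beta_{k-i}a_i$, with independent uniform $\beta_0,\beta_1,\ldots\in\mathbb F$. Then (C1) holds.

Consider a string of length $l$ over the subgroup whose first letter is nonzero. Its first $l$ outputs are uniform in $\mathbb F^l$, because they are an invertible triangular function of $\beta_0,\dots,\beta_{l-1}$. More than half of them vanish with probability at most $2^lM^{-2l}$. The union bound over all such strings is at most $\sum_{l\ge1}(2/M)^l<1$. Fix a code for which none of these events occurs. Linearity and shift invariance give (C2).

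**Step 2: Properties of one chain.** The maximizer $\mu$ in $R_k^a$ is the projection of $(h_1,\dots,h_k)$ onto a convex set. It is therefore $1$-Lipschitz in $h$, and it is the gradient of the maximum with respect to $h$. Since $h_l\le2$, appending a zero coordinate or deleting the last coordinate gives

$$0\le R_k^a-R_{k-1}^a\le2 .$$

In particular, $0\le P_j\le5N$. We need three more facts.

*(a) If $h_1,\dots,h_k\ge1$, the maximizer in $R^a_{2N}$ has $\mu_k=1$.* Otherwise, raising its first $k$ coordinates to $1$ would preserve feasibility and increase the objective.

*(b) For fixed $w$ and $k$, all words with $R_k^a(w)>R_{k-1}^a(w)$ share their first $\min\{k-1,N\}$ letters.*

For such a word, $\mu_k>0$. Every suffix sum of $h_1,\dots,h_k$ is then positive, since otherwise subtracting $\mu_k$ on that suffix would preserve feasibility and increase the objective. Thus, for each $1\le i<k$,

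$$0<\sum_{l=i+1}^kh_l\le2(k-i)-8\,\#\{l:\ i\le l<k,\ \psi_l=0\}.$$

So $\psi_l$ vanishes at fewer than a quarter of the positions $i,\dots,k-1$.

Suppose two such words first differ at some $i<k$. Wherever both have $\psi_l>0$, both labels are at distance less than $2$ from $w_l$, and so they are equal by (C1). The labels then differ at fewer than half of the positions $i,\dots,k-1$, contradicting (C2).

*(c) For fixed $w$, at most one word has $\chi^a(w)>0$.* Such a word has $\psi_l=0$ at fewer than $N/4$ positions. By (C2), the labels of two distinct words differ at more than $N/2$ positions.

**Step 3: Parts 1 and 2.** Call a function *tame* if it is bounded by $C$, its gradient is bounded by $C/\sqrt N$, and it is $(C/N)$-smooth. Sums and products of a bounded number of tame functions are tame.

The functions $S_j$, $\phi(\tau_j)$ and $\Omega(\tau_j)$ are tame because $r_j\ge\sqrt N$. The function $N^{-1}\sum_k(1-\psi_k)$ is tame because its terms use disjoint blocks, and hence $\chi^a$ is tame. The gradient of $R_k^a$ in block $l$ is $\mu_l\nabla\phi_l+8\mu_{l+1}\nabla\psi_l$, where $\mu_l=0$ for $l>k$. The entries of $\mu$ lie in $[0,1]$ and the map $w\mapsto\mu$ is $C$-Lipschitz. So $R_k^a/N$ is tame, and so is $\Psi_j/N$.

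The gradient of $\Psi_j$ is supported in the closed set $\overline{B_{j-1}}\setminus B_{j+1}$, where $B_0=\mathbb R^d$ and $B_{J+1}=\emptyset$. Each point has a neighborhood meeting at most three of these sets. This proves the smoothness and gradient bounds, with constants independent of $J$.

In the first $2N$ levels of phase $j$, the increment $U_v-U_{v^-}$ is $S_{j-1}(R_k^{a^j}-R^{a^j}_{k-1})\in[0,2]$. If it is nonzero at $x$, then $x\in B_{j-1}$, which determines $a^1,\dots,a^{j-1}$. By (b), at most $M$ nodes remain.

In the last $N$ levels, the increment is

$$S_{j-1}\chi^{a^j}\phi(\tau_j)+\big(\Omega(\tau_j)-S_jP_j/N\big).$$

Both terms lie in $[0,C]$, since $\Omega\ge5S$. At a given $x$, the first is nonzero for at most one node of that depth, by (c). The second is nonzero only on $B_j$, and so also for at most one node.

**Step 4: Part 3.** Let $x\notin B(u)$, and let $j\ge1$ be the least index with $\tau_j>2$. At $x$ we have $S_i=1$ for $i<j$ and $S_i=\Omega(\tau_i)=0$ for $i>j$, all with zero gradient. With $P_{J+1}=0$, the gradient of $U_u$ at $x$ therefore equals that of

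$$(1-S_j)P_j+S_jP_{j+1}+N\sum_{i=1}^j\Omega(\tau_i).$$

Differentiate in the direction $e=(y-y_j)/\|y-y_j\|$. If $0\le i<j$ and $\tau_i>1$, then $\|y_j-y_i\|<\|y-y_i\|$, so $\langle y-y_i,e\rangle>0$. It follows that $\partial_eQ\ge0$, and that $\partial_e\Omega(\tau_i)\le0$ for $1\le i<j$. If $j<J$, then $\|y_{j+1}-y_j\|<\|y-y_j\|$, which similarly gives $\partial_eP_{j+1}\le0$.

Since $|P_j-P_{j+1}|\le5N$, we obtain

$$\partial_e(Q-U_u)\ge\partial_eQ+\frac N{r_j}\Big(-\Omega'(\tau_j)-5|S'(\tau_j)|+(1-S_j)\chi^{a^j}|\phi'(\tau_j)|\Big).\tag{A.8}$$

Here $N/r_j\ge1$, because $N\ge625^J$. There are three cases.

*Case 1: $\tau_j\le4$.* The right side of (A.8) is at least $1$, by the choice of $\Omega$.

*Case 2: $\tau_j>4$ and $\|w_k-\ell_k(a^j)\|\le1$ for all $k$.* Now $S_j=S'(\tau_j)=0$ and $\chi^{a^j}=1$. If $\tau_{j-1}\le4$, then $\tau_j\le120$, and the right side of (A.8) is at least $|\phi'(120)|$. Otherwise $j=1$ and $\|y\|>4r_0$, and then

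$$\partial_eQ\ge\frac{(\|y\|-r_0)^2}{\|y\|+r_0}\ge1 .$$

*Case 3: $\tau_j>4$ and $r:=\|w_k-\ell_k(a^j)\|>1$ for some $k$.* Take the least such $k$. Here $\nabla_wU_u=\nabla_wP_j$. The function $P_j$ is nondecreasing in $\psi_k$, and by (a) its derivative in $\phi_k$ is $\mu_k=1$. So the derivative of $Q-U_u$ in the direction $(w_k-\ell_k(a^j))/r$ is at least

$$\gamma(r-8)+|\phi'(r)|\ge\gamma .$$

The last inequality holds because $|\phi'|\ge0.012$ on $[1,9]$. ∎

### A.3 Proof of Theorem 2

We begin with two lemmas. Write $\|\xi\|_*$ for the largest of $\sup|\xi|$, $\sup\|\nabla\xi\|$ and the Lipschitz constant of $\nabla\xi$.

**Lemma 1.** *Let $u$ be a leaf, and suppose $\|\Phi-(Q-U_u)\|_*\le\min\{1,c_0/2\}$. For $\lambda>0$, put*

$$F(x)=\lambda\Phi(\bar x),\qquad\bar x=x\sqrt{L/((C_0+2)\lambda)} .$$

*Then $F$ is $L$-smooth, $F(0)-\inf F\le C\lambda H$, and the density proportional to $e^{-F}$ has second moment at most $C(\lambda r_0^2+d)/L$. Moreover, $\|\nabla F(x)\|^2\ge c\lambda L$ whenever $\bar x\notin B(u)$.*

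*Proof.* The function $Q$ is $1$-smooth and $Q\ge Q(0)=0$. Also $0\le U_u\le C_0H$. So all claims except the moment bound follow from Proposition 1.

Since $H\le3r_0^2$, we have $\frac\gamma2\|\bar x\|^2-Cr_0^2\le\Phi(\bar x)\le\frac12\|\bar x\|^2+1$. Under the density proportional to $e^{-\lambda\Phi}$, Jensen's inequality and two Gaussian integrals give

$$\frac{\lambda\gamma}4\,\mathbb E\|\bar x\|^2\le\log\mathbb E\,e^{\lambda\gamma\|\bar x\|^2/4}\le C\lambda r_0^2+\frac d2\log\frac2\gamma .$$

Rescaling finishes the proof. ∎

Next, consider a deterministic algorithm that reads inner products $\langle\alpha,\theta\rangle$ with a finite-dimensional vector $\theta$, in rounds. Let $\Pi_t(\theta)$ be the answers of the first $t$ rounds. Let $V_t(\theta)$ be the span of the vectors $\alpha$ used in those rounds. It is a function of $\Pi_{t-1}(\theta)$. For $\Sigma\succ0$, put

$$\|z\|_{V,\Sigma}=\sup\{\langle\alpha,z\rangle:\ \alpha\in V,\ \alpha^\top\Sigma\alpha\le1\}.$$

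Its square equals $\sum_l\langle\alpha_l,z\rangle^2$ for any $\Sigma$-orthonormal basis $(\alpha_l)$ of $V$.

**Lemma 2.** *If $\theta\sim\mathcal N(\bar\theta,\Sigma)$, $z$ is fixed and $\varepsilon>0$, then*

$$\mathrm{TV}\big(\Pi_t(\theta),\Pi_t(\theta+z)\big)\le\varepsilon+\mathbb P\big(\|z\|_{V_t(\theta),\Sigma}>\varepsilon\big).$$

*Proof.* Stop the algorithm just before it receives the answers of the first round $t'\le t$ with $\|z\|_{V_{t'},\Sigma}>\varepsilon$. List its measurements in order and apply Gram–Schmidt in the $\Sigma$-inner product, discarding dependent vectors. This gives an equivalent transcript with $\Sigma$-orthonormal vectors $\alpha_l$.

Given the earlier answers, the next answer has law $\mathcal N(\langle\alpha_l,\bar\theta\rangle,1)$ under one hypothesis and $\mathcal N(\langle\alpha_l,\bar\theta+z\rangle,1)$ under the other. This follows by induction, since $\Sigma$-orthogonal functionals of the Gaussian are independent.

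By the chain rule, the KL divergence between the stopped transcripts is $\frac12\mathbb E\sum_l\langle\alpha_l,z\rangle^2\le\varepsilon^2/2$. Pinsker's inequality bounds their total variation distance by $\varepsilon/2$. Hence, for any set $E$ of full transcripts,

$$\mathbb P(\Pi_t(\theta)\in E)-\mathbb P(\Pi_t(\theta+z)\in E)\le\varepsilon/2+\mathbb P(\text{the run on }\theta\text{ stops}).$$

The spaces $V_{t'}$ increase with $t'$, so the run on $\theta$ stops exactly when $\|z\|_{V_t(\theta),\Sigma}>\varepsilon$. ∎

We now prove the theorem.

**Step 1: Parameters.** Put $\bar\kappa=\min\{\kappa,T\}$ and

$$J=\max\Big\{1,\Big\lfloor\frac{\log\bar\kappa}{2\log625}\Big\rfloor\Big\},\quad N=720\Big\lceil\frac TJ\Big\rceil,\quad m=\Big\lfloor\frac d{9N}\Big\rfloor,\quad\lambda=c_1\min\Big\{m,\frac\Delta H\Big\}.$$

Then $c\log\bar\kappa\le J\le\sqrt T$, $\ 625^J\le625\sqrt{\bar\kappa}\le N$, and $H\le4320T$.

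If the constant in $d\ge CT\log n$ is large enough, then $d$ is large, $H<d$, $m\ge cdJ/T$ and $M\ge n^{20}$. Thus Proposition 1 applies, and

$$\lambda\ge\frac cT\min\{\Delta,\ d\log\bar\kappa\}.\tag{A.9}$$

Put $b=M^{1/24}$. Choose the absolute constant $c_1\le1$ so small that $e^{C_0\lambda}\le b$ and that the gap in Lemma 1 is at most $\Delta$.

We have $\lambda N\le d$, and hence $\lambda r_0^2=625^J\lambda N\le625\,d\sqrt\kappa$. For $\kappa\ge C$, every $F$ produced by Lemma 1 with this $\lambda$ therefore lies in $\mathcal F_d(L,\Delta,\kappa)$. The rescaling $x\mapsto\bar x$ is fixed and preserves linearity of measurements, so we work in the variable $\bar x$ from now on.

**Step 2: The random instance.** Let $q_v=e^{-\lambda(Q-U_v)}$, so that $1\le q_v/q_{v^-}\le b$. For a vector $\theta$ indexed by the nodes, put

$$q_\theta=q_{\rm root}+\sum_{v\ne{\rm root}}\theta_v\,(q_v-q_{v^-})\in\mathcal V .$$

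Every measurement of $q_\theta$ is a known constant plus an inner product with $\theta$.

Choose a uniform leaf $u$, and let $u_k$ be its ancestor at depth $k$. Write $v\succeq u_k$ if $v$ equals $u_k$ or descends from it. With independent standard Gaussians $\Gamma_{k,v}$ and coordinate vectors $\mathbf e_v$, define

$$Z_k=\mathbf e_{u_k}+M^{-2}\sum_{v\succeq u_k}b^{\,k-|v|}\,\Gamma_{k,v}\,\mathbf e_v,\qquad\theta^{(k)}=\sum_{l=0}^kZ_l,\qquad\theta=\theta^{(H)} .$$

The instance is $q_\theta$. Without the Gaussian terms, the sum would telescope to $q_u$.

**Step 3: The noise preserves the hard potential.** There are at most $(H+1)^2M^{NJ}\le d^22^{d^2/9}$ Gaussians. With probability at least $3/4$, all of them have absolute value at most $d$. Assume this event.

Write $q_\theta=q_u(1+\xi)$, where

$$\xi=\sum_{v\ne{\rm root}}\big(\theta_v-\mathbf 1\{u\succeq v\}\big)\frac{q_v-q_{v^-}}{q_u}.$$

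Let $i(v)$ be the depth of the last common ancestor of $v$ and $u$, and let $b_v=b^{|v|-i(v)}$. The coefficient of the term $v$ has absolute value at most $M^{-2}d^2/b_v$.

Since $q_u\ge q_{u_{i(v)}}$, both $q_v/q_u$ and $q_{v^-}/q_u$ are at most $b_v$. By Proposition 1, each has the form $e^{\lambda X}$, where $X$ is $C$-smooth, $|X|\le CH$ and $\|\nabla X\|\le C\sqrt N$. Using $\lambda N\le d$, we get $\|e^{\lambda X}-1\|_*\le C\lambda d\,b_v$. So every term of $\xi$ has norm $\|\cdot\|_*$ at most $C\lambda d^3M^{-2}$.

At each point, at most $HM$ of the functions $(q_v-q_{v^-})/q_u$ are nonzero, by part 2 of Proposition 1. These functions are nonnegative, so their gradients vanish on their zero sets. Their gradients are Lipschitz, so their Hessians vanish almost everywhere on those sets. Therefore

$$\|\xi\|_*\le C\lambda d^4/M\le\lambda/d^2\le1/d .$$

It follows that $q_\theta>0$ and $\|\log(1+\xi)\|_*\le6\lambda/d^2$. Thus $\Phi=-\lambda^{-1}\log q_\theta$ satisfies the hypothesis of Lemma 1.

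Steps 4 and 5 use the full Gaussian law, without conditioning on this event.

**Step 4: Earlier noise dominates later levels.** Call the depths $3N(j-1)+60l$, with $1\le j\le J$ and $0\le l<N/120$, *checkpoints*. There are $JN/120\ge T+1$ of them. Let $0=k_0<k_1<\dots<k_T$ be the first $T+1$.

Starting from a checkpoint $i$, each successive stretch of $3N$ levels begins with $N/2$ branching levels. So for $k>i$ and any node $v$ of depth $k$,

$$\mathbb P(u_k=v\mid u_i)\le M^{-(k-i)/6}.\tag{A.10}$$

Let $\Sigma_i$ be the covariance of $\theta^{(i)}$ given $u$. It is diagonal and positive definite, it depends only on $u_i$, and it increases with $i$. Its entry at $v\succeq u_i$ is at least $M^{-4}b^{2(i-|v|)}$.

For $k>i$, the matrix $\mathbb E[Z_kZ_k^\top\mid u_i]$ is diagonal and supported on the nodes $v\succeq u_i$ with $|v|\ge k$. By (A.10), its entry at $v$ is at most $2M^{-(k-i)/6}b^{2(k-|v|)}$. Hence, for a checkpoint $i$ and $k\ge i+60$,

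$$\mathbb E[Z_kZ_k^\top\mid u_i]\preceq2M^{4-(k-i)/12}\,\Sigma_i\preceq\frac2M\Sigma_i.\tag{A.11}$$

**Step 5: One checkpoint per round.** Fix the seed of the algorithm. Let $\mathcal I_t=(u,(Z_l)_{l>k_t})$ and

$$\delta_t=\max_{k\ge k_t}\mathrm{TV}\Big(\big(\mathcal I_t,\Pi_t(\theta^{(k)})\big),\ \big(\mathcal I_t,\Pi_t(\theta^{(k_t)})\big)\Big).$$

Then $\delta_0=0$. Fix $t\ge1$ and $k\ge k_t$, and put $i=k_{t-1}$ and $Y=\theta^{(k)}-\theta^{(k_t)}$.

Given $\mathcal I_t$, the vector $Y$ is fixed and $\theta^{(k_t)}$ is Gaussian with covariance $\Sigma_{k_t}\succeq\Sigma_i$. Apply Lemma 2 conditionally and average. The distance for this $k$ is at most

$$\varepsilon+\mathbb P\big(\|Y\|_{V_t(\theta^{(k_t)}),\Sigma_i}>\varepsilon\big).$$

The event here is determined by $\mathcal I_{t-1}$ and $\Pi_{t-1}(\theta^{(k_t)})$. We may therefore replace $V_t(\theta^{(k_t)})$ by $V=V_t(\theta^{(i)})$ at a cost of $\delta_{t-1}$.

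Given $u_i$, the space $V$ is independent of $Y$, and its dimension is at most $n$. By Cauchy–Schwarz and (A.11),

$$\mathbb E[YY^\top\mid u_i]\preceq(2H^2/M)\,\Sigma_i .$$

Summing over a $\Sigma_i$-orthonormal basis of $V$ gives $\mathbb E\|Y\|_{V,\Sigma_i}^2\le2nH^2/M$. Markov's inequality with $\varepsilon=M^{-1/3}$ now yields

$$\delta_t\le\delta_{t-1}+(1+2nH^2)M^{-1/3}.$$

Thus $\delta_T\le3n^4M^{-1/3}\le1/8$.

**Step 6: Conclusion.** Run the algorithm on $\theta^{(k_T)}$. Given $u_{k_T}$, its output is independent of $u$, which is uniform among at least $M$ leaves. The sets $B(u)$ are disjoint, so the output lies in $B(u)$ with probability at most $1/M$. By Step 5, the output on $\theta$ lies in $B(u)$ with probability at most $1/8+1/M\le1/4$.

This holds for every seed. Hence, with probability at least $1/2$ over the instance and the seed, the event of Step 3 occurs and the output lies outside $B(u)$. Some fixed instance satisfying that event must therefore give an output outside $B(u)$ with probability at least $1/2$ over the seed. Lemma 1 and (A.9) complete the proof. ∎

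### A.4 Proof of Proposition 2

Take $J=1$, $N=720T$, $m=\lfloor d/(9N)\rfloor$ and $\lambda=c_2\min\{\Delta,\kappa d\}/H$. Choose a uniform leaf $u$ and put $\Phi=Q-U_u$, with no noise. Here $r_0^2=625N$. For a small absolute constant $c_2$ and $\kappa\ge C$, Lemma 1 gives $F\in\mathcal F_d(L,\Delta,\kappa)$.

Fix the seed, and consider a reference run in which round $t$ is answered using $U_{u_{k_t}}$ in place of $U_u$. Its queries in round $t$ depend on $u$ only through $u_{k_{t-1}}$. For each such query and each $k>k_t$, part 2 of Proposition 1 and (A.10) show that $U_{u_k}-U_{u_{k-1}}$ is nonzero there with probability at most $M\cdot M^{-10}$. Where this nonnegative function vanishes, so does its gradient.

The true run and the reference run therefore agree, except with probability at most $nHM^{-9}$. The reference output lies in $B(u)$ with probability at most $1/M$. Averaging over the seed, fixing a suitable leaf, and applying Lemma 1 proves the claim. ∎
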